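\documentclass{article}
\usepackage[a4paper, total={6in, 8.3in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\conv}{conv}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vz}{\mathbf{0}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
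\newcommand{\reals}{\mathbb{R}}

\title{Near-Optimal Adaptive Regret with a Linear Optimization Oracle in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization over a set in $\reals^n$ that can be accessed only through a linear optimization oracle (LOO). Garber and Kretzu obtained $O(T^{3/4})$ adaptive regret over $T$ rounds with $T$ oracle calls, and recent lower bounds show that this is optimal when the dimension is large. We give a randomized algorithm which makes at most one call per round and has adaptive regret $O(\sqrt{T})+\tilde O(n^{3/2})$ with high probability. It applies to every convex and compact set and to nonsmooth, adaptively chosen losses. Together with a lower bound, this identifies the minimax adaptive regret with $T$ calls as $\tilde\Theta(\sqrt{T}+\min\{n^{3/2},T^{3/4}\})$ in every dimension. We extend the characterization to every oracle budget, provided the dimension is at least logarithmic in the budget. For the standard regret we show that $\tilde O(n^3)$ calls \emph{in total}, a number polylogarithmic in $T$, suffice for $O(\sqrt{T})$ regret, and for $O(\log T)$ regret with strongly convex losses. The algorithms run online gradient descent on the convex hull of past oracle answers, and draw their queries from a Gaussian distribution that changes only $\tilde O(n)$ times.
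\end{abstract}

\section{Introduction}
This paper is about Online Convex Optimization (OCO) when the feasible set is available only through a \emph{linear optimization oracle} (LOO). This is the usual model for \emph{projection-free} methods \cite{HK12,Jaggi13}, which target sets over which it is much easier to optimize a linear function than to project. We ask how many oracle calls are needed to reach a given regret.

The setting is as follows. In each round $t\in[T]$ a learner picks a point $\x_t$ in a convex and compact set $\mK\subset\reals^n$. It then sees a convex Lipschitz loss $f_t$ and pays $f_t(\x_t)$. Its \emph{regret} on an interval $I\subseteq[T]$ is
\[
\mathrm{Regret}(I)=\sum_{t\in I}f_t(\x_t)-\min_{\x\in\mK}\sum_{t\in I}f_t(\x).
\]
The standard regret is $\mathrm{Regret}([T])$. The \emph{adaptive regret} \cite{HS09} is the more demanding quantity
\[
\mathrm{AR}_T=\max_{[s,e]\subseteq[T]}\mathrm{Regret}([s,e]).
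\]

When projections onto $\mK$ are available, Online Gradient Descent (OGD) \cite{Zinkevich03} has the optimal adaptive regret $O(\sqrt T)$. With $T$ calls to a LOO, Hazan and Kale \cite{HK12} obtained $O(T^{3/4})$ standard regret, and the main theorem of Garber and Kretzu \cite{GK22} gives this rate for the adaptive regret. Wang et al.\ \cite{Wang24} later obtained $\tilde O(|I|^{3/4})$ on each interval $I$. Three recent papers show that the exponent $3/4$ cannot be improved uniformly over the dimension: Sinha \cite{Sinha26} for deterministic learners, and Weibel et al.\ \cite{Weibel26} and Aggarwal \cite{Aggarwal26} for randomized ones. Aggarwal proves that the dimension-free minimax regret with $Q$ calls is $\Theta(\sqrt T+T/Q^{1/4})$, so that $O(\sqrt T)$ regret takes $\Theta(T^2)$ calls.

The dimension of all these hard instances grows polynomially with $T$. For $Q=T$ the smallest is of order $\sqrt T\log T$ \cite{Aggarwal26}, and Sinha asks which rates are unavoidable in fixed dimension. This leads to the question we answer here:
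\begin{center}
\textit{What is the best adaptive regret attainable in dimension $n$ with $Q$ calls to a LOO?}
\end{center}

One way to exploit the dimension is Follow-the-Perturbed-Leader (FTPL) \cite{KV05,ALST14}. With $T$ calls its expected standard regret is $O(n^{1/4}\sqrt T)$ for linear losses, and a variant has $O(\sqrt n\,T^{2/3})$ for smooth losses \cite{HM20}. Neither bound covers general convex losses. Another way is to simulate projections by a cutting-plane method, at $\tilde O(n)$ calls each (see \cite{LSW15}, and \cite{Garber17,HHLL18} for related online algorithms). OGD with one such projection every $\tilde O(n)$ rounds has adaptive regret $\tilde O(\sqrt{nT})$ with $T$ calls, and it needs $\tilde O(nT)$ calls to reach $O(\sqrt T)$. In both approaches the dimension multiplies the leading term. We show that it need only enter additively.

\paragraph*{Contributions:} We state the results informally here, suppressing the Lipschitz constant and the radius of $\mK$. Table~\ref{tab} compares them with earlier bounds.
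\begin{enumerate}
\item With $Q$ calls overall and at most $\lceil Q/T\rceil$ per round, we obtain adaptive regret $O(\sqrt T)+\tilde O(n^{3/2}T/Q)$ (Theorem~\ref{thm:main}). With one call per round this is $O(\sqrt T)+\tilde O(n^{3/2})$, which improves on both $T^{3/4}$ and $\sqrt{nT}$ for $1\ll n\ll\sqrt T$. For instance, at $n=T^{1/3}$ these two bounds are $T^{3/4}$ and $T^{2/3}$, and ours is $\tilde O(\sqrt T)$.
\item This tradeoff is optimal up to logarithmic factors. For $n\gtrsim\log Q$ the minimax adaptive regret is
\[
\tilde\Theta\Big(\sqrt T+T\min\big\{Q^{-1/4},\,n^{3/2}/Q\big\}\Big),
\]
and for $Q=T$ this holds for all $n$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor}).
\item For the standard regret, $\tilde O(n^3)$ calls over the whole horizon give $O(\sqrt T)$ regret, and $O(\log T)$ regret for strongly convex losses (Theorem~\ref{thm:static}). By contrast, for $\log T\lesssim n\le T$, adaptive regret $O(\sqrt T)$ takes $\tilde\Theta(n^{3/2}\sqrt T)$ calls. The two notions of regret therefore have very different oracle complexities, although their dimension-free rates coincide.
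\end{enumerate}

\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|c|c|c|c|}\hline
Objective & Losses & Reference & LOO calls & Regret\\\hline
regret & convex & \cite{HK12} & $T$ & $T^{3/4}$\\
regret & smooth & \cite{HM20} & $T$ & $\sqrt n\,T^{2/3}$\\
adaptive regret & convex & \cite{GK22} & $T$ & $T^{3/4}$\\
adaptive regret & convex & OGD with cutting planes & $T$ & $\sqrt{nT}$\\
adaptive regret & convex & This work (Thm.~\ref{thm:main}) & $T$ & $\sqrt T+n^{3/2}$\\\hline
regret & convex & \cite{Aggarwal26,Weibel26} & $T^2$ & $\sqrt T$\\
adaptive regret & convex & OGD with cutting planes & $nT$ & $\sqrt T$\\
adaptive regret & convex & This work (Thm.~\ref{thm:main}) & $n^{3/2}\sqrt T$ & $\sqrt T$\\
regret & convex & This work (Thm.~\ref{thm:static}) & $n^3$ & $\sqrt T$\\\hline
\end{tabular}
\caption{Upper bounds for arbitrary convex and compact sets, up to logarithmic factors.}\label{tab}
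\end{table}

These are results on oracle complexity, in the sense of the lower bounds above. Our algorithms never project onto $\mK$, but they store the oracle's answers and project onto their convex hull, which is an explicit convex quadratic program. They do not retain the $O(n)$ memory and $O(n)$ amortized overhead per round of \cite{GK22}, and they are randomized. We have not optimized the logarithmic factors.

The main contribution is the upper bounds. Our lower bound uses the hard instance of Aggarwal \cite{Aggarwal26}, and what we add is to repeat it over many intervals. Aggarwal's result also implies that, for $n\le T$, standard regret $O(\sqrt T)$ requires $\tilde\Omega(n^2)$ calls. The gap between $n^2$ and $n^3$ remains open.

\section{Preliminaries}

\subsection{Notation, assumptions and definitions}
Let $\ball$ be the Euclidean unit ball. As in \cite{GK22}, we assume $\vz\in\mK\subseteq R\ball$, and that the losses are convex with subgradients of norm at most $G$ on $R\ball$. The loss $f_t$ may depend on the entire past, including $\x_t$ and the learner's earlier random draws. The LOO is a fixed measurable map $\vv(\xi)\in\argmax_{\x\in\mK}\xi^\top\x$. We write $a_+=\max\{a,0\}$, and $\|S\|$ for the spectral norm of a matrix. The letters $C,c$ denote positive universal constants whose values may change between occurrences.

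\begin{definition}\label{def:model}
A learner is \emph{admissible with budget} $Q\ge1$ if it is given $n,T,G,R$, accesses $\mK$ only through the LOO, and, for every set, oracle and loss sequence as above, almost surely plays feasible points and makes at most $Q$ calls. We denote by $\mR(n,T,Q)$ the infimum over such learners of the worst-case value of $\E[\mathrm{AR}_T]$.
\end{definition}

\subsection{Basic tools}

\subsubsection{Online Gradient Descent on a growing hull}
Algorithm~\ref{alg:ogd} runs OGD on the convex hull of the feasible points collected so far. Optimizing over this hull is familiar from the fully corrective Frank-Wolfe method \cite{Jaggi13}. Each gradient update is split into $p$ equal \emph{steps}. A \emph{query rule}, specified later, decides when and where to call the oracle.

\begin{algorithm}[ht]
\KwData{horizon $T$, steps per round $p$, step-sizes $\{\eta_t\}$, query rule}
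$\z_1\gets\vz$, $V\gets\{\vz\}$\\
\For{$t=1,\dots,T$}{
 Play $\x_t=\z_{(t-1)p+1}$ and take $\g_t\in\partial f_t(\x_t)$\\
 \For{$i=(t-1)p+1,\dots,tp$}{
  The query rule, given $\vr_1,\dots,\vr_{i-1}$, may add points of $\mK$ to $V$\\
  $\mP_i\gets\conv V$, \quad $\y_i\gets\z_i-\eta_t\g_t/p$\\
  $\z_{i+1}\gets\argmin_{\z\in\mP_i}\|\z-\y_i\|$, \quad $\vr_i\gets(\y_i-\z_{i+1})/\eta_t$
 }
}
\caption{Online Gradient Descent on a growing hull}\label{alg:ogd}
\end{algorithm}

The cost of using $\mP_i$ in place of $\mK$ is governed by the \emph{residuals} $\vr_i$.

\begin{definition}
For a set $A$ of steps let $\vr_A=\sum_{i\in A}\vr_i$, and define
\[
\psi_A(\vu)=\sum_{i\in A}\Big(\vr_i^\top\vu-\max_{\x\in\mP_i}\vr_i^\top\x\Big),\qquad
\Gamma(A)=\max_{\vu\in\mK}\psi_A(\vu).
\]
We call $\Gamma(A)$ the \emph{deficit} of $A$.
\end{definition}

The following facts are immediate from the definition.

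\begin{observation}\label{obs}
The deficit is subadditive over disjoint unions. For $\vu\in\mK$ we have $|\psi_A(\vu)|\le2R\sum_{i\in A}\|\vr_i\|$. If $\w\in\mP_i$ for all $i\in A$, then $\psi_A(\vu)\le\vr_A^\top(\vu-\w)$ for all $\vu$.
\end{observation}

\begin{lemma}\label{lem:ogd}
Algorithm~\ref{alg:ogd} plays feasible points, and $\|\vr_i\|\le G/p$ for all $i$. Moreover:
\begin{enumerate}
\item If $\eta_t=2R/(G\sqrt T)$ for all $t$, then for every $[s,e]\subseteq[T]$,
\[
\mathrm{Regret}([s,e])\le2GR\sqrt T+\Gamma(\{(s-1)p+1,\dots,ep\}).
\]
\item If the losses are $\alpha$-strongly convex and $\eta_t=1/(\alpha t)$, then
\[
\mathrm{Regret}([T])\le\frac{G^2}{2\alpha}(1+\ln T)+\Gamma([pT]).
\]
\end{enumerate}
\end{lemma}

The proof is a variation on the usual analysis of OGD and appears in Appendix~\ref{app:ogd}.

\subsubsection{Convex hulls of random samples}
We need two ways to quantify how much of a distribution lies beyond the hull of a sample. The first is the $\epsilon$-net theorem for halfspaces.

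\begin{lemma}[\cite{HW87,BEHW89}]\label{lem:net}
Let $\mu$ be a distribution on $\reals^n$, let $\epsilon,\beta\in(0,1/2]$, and let $m\ge C\epsilon^{-1}(n\ln(1/\epsilon)+\ln(1/\beta))$. With probability at least $1-\beta$, a set of $m$ independent samples from $\mu$ meets every open halfspace of measure greater than $\epsilon$.
\end{lemma}

The second bounds the expected overshoot. Lemma~\ref{lem:net} would give $\tilde O(n/m)$, and the optimal regret requires $\tilde O(\sqrt n/m)$.

\begin{lemma}\label{lem:hull}
Let $\vv_1,\dots,\vv_m$ be independent samples from a distribution $\mu$ on $R\ball$, and let $\beta\in(0,1/2]$. With probability at least $1-\beta$,
\[
\forall\rho\in\reals^n:\quad
\E_{\w\sim\mu}\Big(\rho^\top\w-\max_{l\le m}\rho^\top\vv_l\Big)_+\le CR\|\rho\|\,\frac{\sqrt n\,\ln(2m/\beta)}{m}.
\]
\end{lemma}

The proof, in Appendix~\ref{app:hull}, applies the classical double-sampling argument at all margins, with the perceptron-based covering of Zhang \cite{Zhang02}.

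\section{Algorithms via Gaussian Queries to a Linear Optimization Oracle}
By Lemma~\ref{lem:ogd}, it remains to design a query rule with small deficit. We first construct the distribution from which queries are drawn, and then use it for the adaptive and for the standard regret.

\subsection{A query distribution that rarely changes}
Algorithm~\ref{alg:sampler} observes $N$ consecutive \emph{blocks} of steps $B_1,\dots,B_N$, each satisfying $\sum_{i\in B_k}\|\vr_i\|\le H$. It maintains a vector $\theta$ and a matrix $S$. To \emph{draw a sample} from it means to draw a fresh $\zeta\sim\mathcal N(\vz,I_n)$, call the LOO, and add $\vv(\theta+S\zeta)$ to $V$. The pair $(\theta,S)$ is fixed throughout a \emph{phase}, which lasts until the accumulated residual $\Delta$ becomes noticeable relative to $S$.

\begin{algorithm}[ht]
\KwData{number of blocks $N$, bound $H$}
$L\gets\sqrt{2\ln(16N)}$, \quad $\theta\gets\vz$, \quad $S\gets4LH\,I_n$, \quad $\Delta\gets\vz$\\
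\For{$k=1,\dots,N$}{
 At the end of block $B_k$ set $\Delta\gets\Delta+\vr_{B_k}$\\
 Write $S^{-1}\Delta=a\vd$ with $a\ge0$ and $\|\vd\|=1$\\
 \If{$a\ge1/(4L)$ or $k=N$}{
  $\theta\gets\theta+\Delta$, \quad $S\gets S+\Delta\vd^\top/L$, \quad $\Delta\gets\vz$ \tcc*{phase ends}
 }
}
\caption{Shift-and-stretch Gaussian sampler}\label{alg:sampler}
\end{algorithm}

The update of $\theta$ is that of FTPL with Gaussian noise \cite{KV05,ALST14}, applied to the residuals. The new ingredient is the update of $S$, which stretches the Gaussian along $\Delta$. The stretch is mild enough that, together with the shift, it moves nearly every query by a \emph{nonnegative} multiple of $\Delta$. For this reason one-sided estimates such as Lemmas~\ref{lem:net} and~\ref{lem:hull} suffice to control the deficit. The stretch also makes $\det S$ grow geometrically, which limits the number of phases, much as in rarely switching linear bandit algorithms \cite{APS11}.

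Fix a complete run, with $J\le N$ phases. Let $A_j$ be the set of steps of phase $j$, let $A=\bigcup_jA_j$, and write $\psi_j=\psi_{A_j}$. Let $(\theta_j,S_j)$ be the state during phase $j$, and let $(\theta_{J+1},S_{J+1})$ be the final state. Let $\Delta_j=\vr_{A_j}$, $a_j$ and $\vd_j$ be the values used in the update that ends phase $j$. For $\zeta\in\reals^n$ put
\[
\xi_j=\theta_j+S_j\zeta,\qquad\lambda_j=1+\vd_j^\top\zeta/L.
\]
The update then reads
\begin{equation}\label{eq:move}
\xi_{j+1}=\xi_j+\lambda_j\Delta_j.
\end{equation}
We write $\E_\zeta$ for expectation over $\zeta\sim\mathcal N(\vz,I_n)$ \emph{with the run held fixed}. This $\zeta$ is used only in the analysis.

\begin{lemma}\label{lem:sampler}
Every run of Algorithm~\ref{alg:sampler} satisfies the following.
\begin{enumerate}
\item $J\le J_0:=1+8nL^2\ln(1+N)$.
\item For every $j\le J$ and every measurable $\phi\ge0$,
\[
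\E_\zeta\big[\phi(\xi_{j+1})\,\mathbf 1\{0\le\lambda_j\le2\}\big]\le4\,\E_\zeta[\phi(\xi_j)].
\]
\item There is a vector $\vb$ such that for all $\zeta\in\reals^n$,
\begin{equation}\label{eq:btl}
\Gamma(A)+\vb^\top\zeta\le4LHR\|\zeta\|+\sum_{j=1}^J\lambda_j\,\psi_j(\vv(\xi_{j+1})).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $L\ge2$. Since $\Delta_j=a_jS_j\vd_j$, we have
\[
S_{j+1}=S_j\big(I_n+(a_j/L)\vd_j\vd_j^\top\big).
\]
Hence every $S_j$ is invertible and $\|S_j^{-1}\|\le\|S_1^{-1}\|=1/(4LH)$. One block therefore changes $\|S^{-1}\Delta\|$ by at most $1/(4L)$, which gives $a_j\le1/(2L)$ for all $j$.

For Item 1, each of the first $J-1$ phases multiplies $\det S$ by $1+a_j/L\ge1+1/(4L^2)\ge\exp(1/(8L^2))$. Also $\|S_J\|\le4LH+NH/L\le4LH(1+N)$. Thus
\[
\exp\big((J-1)/(8L^2)\big)\le\det S_J/\det S_1\le(1+N)^n.
\]

For Item 2, write $\zeta=\zeta^\perp+s\vd_j$, where $\zeta^\perp\perp\vd_j$ and $s$ is a standard Gaussian independent of $\zeta^\perp$. By \eqref{eq:move},
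\[
\xi_{j+1}=\theta_j+S_j(\zeta^\perp+s'\vd_j),\qquad s'=s+a_j(1+s/L).
\]
The condition $0\le\lambda_j\le2$ means $|s|\le L$. It implies $0\le s'-s\le2a_j\le1/L$, so the standard Gaussian density $\varphi$ satisfies
\[
\frac{\varphi(s)}{\varphi(s')}=\exp\Big(s(s'-s)+\frac{(s'-s)^2}{2}\Big)\le\exp\Big(1+\frac1{2L^2}\Big)\le4.
\]
Since $ds'/ds\ge1$, changing variables from $s$ to $s'$ for each fixed $\zeta^\perp$ proves the claim.

Item 3 is a form of the be-the-leader inequality \cite{KV05}. Let $h(\xi)=\xi^\top\vv(\xi)=\max_{\x\in\mK}\xi^\top\x$. By \eqref{eq:move}, whatever the sign of $\lambda_j$, we have $h(\xi_{j+1})\le h(\xi_j)+\lambda_j\Delta_j^\top\vv(\xi_{j+1})$. Let $\vu\in\mK$ attain $\Gamma(A)$. Summing over $j$ and using $\xi_1=4LH\zeta$ gives
\[
\xi_1^\top\vu+\sum_j\lambda_j\Delta_j^\top\vu=\xi_{J+1}^\top\vu\le h(\xi_{J+1})\le4LHR\|\zeta\|+\sum_j\lambda_j\Delta_j^\top\vv(\xi_{j+1}).
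\]
Now $\psi_j(\x)=\Delta_j^\top\x+\psi_j(\vz)$. Add $\sum_j\lambda_j\psi_j(\vz)$ to both sides. The right side becomes that of \eqref{eq:btl}. The left side becomes $\xi_1^\top\vu+\sum_j\lambda_j\psi_j(\vu)$, which is affine in $\zeta$ and equals $\Gamma(A)$ at $\zeta=\vz$.
\end{proof}

\subsection{LOO-based algorithm for adaptive regret}
To control all intervals we run one sampler on each dyadic interval of blocks, as in the geometric covering of \cite{DGS15}. No meta-algorithm is needed to combine the samplers, because they all add their points to the same set $V$. Given a budget $Q$, set
\begin{equation}\label{eq:params}
p=\lceil Q/T\rceil,\quad K=\lceil pT/Q\rceil,\quad D=1+\lfloor\log_2Q\rfloor,\quad
N_0=\Big\lfloor\frac{pT}{DK}\Big\rfloor,\quad H=\frac{DKG}{p}.
\end{equation}
Since $pT\ge Q$, we have $pT/Q\le K\le2pT/Q$. Hence
\begin{equation}\label{eq:sizes}
DN_0\le Q\qquad\text{and}\qquad H\le2DGT/Q.
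\end{equation}

\begin{algorithm}[ht]
\KwData{budget $Q$, parameters \eqref{eq:params}}
Split the $pT$ steps into $N_0$ blocks of $DK$ steps and a remainder of fewer than $DK$ steps\\
For each dyadic interval $\{(q-1)2^l+1,\dots,q2^l\}\subseteq[N_0]$, with integers $q\ge1$ and $l\ge0$, run a copy of Algorithm~\ref{alg:sampler} on its blocks, with $N=2^l$ and bound $H$\\
During each block, draw one sample from each of the at most $D$ copies whose interval contains it, using a different step for each
\caption{Query rule for adaptive regret}\label{alg:rule}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $Q\ge1$ be an integer and let $\beta\in(0,1/2]$. Run Algorithm~\ref{alg:ogd} with $p=\lceil Q/T\rceil$, $\eta_t=2R/(G\sqrt T)$, and the query rule of Algorithm~\ref{alg:rule}. It makes at most $Q$ calls to the LOO overall and at most $\lceil Q/T\rceil$ in any round. With probability at least $1-\beta$,
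\[
\mathrm{AR}_T\le2GR\sqrt T+C\,GR\,\frac{n^{3/2}T}{Q}\ln^6\frac{2Q}{\beta}.
\]
In particular, for $Q=T$ it makes at most one call per round, and the bound becomes $2GR\sqrt T+CGRn^{3/2}\ln^6(2T/\beta)$.
\end{theorem}

The proof rests on the following bound for the individual copies. Put $\Lambda=\ln(2Q/\beta)$.

\begin{lemma}\label{lem:copy}
With probability at least $1-\beta$, the set of steps $A$ of every copy in Algorithm~\ref{alg:rule} satisfies $\Gamma(A)\le CRHn^{3/2}\Lambda^4$.
\end{lemma}

\begin{proof}
The length of a phase may depend on its samples, so we first fix how the randomness is generated. There are at most $DN_0\le Q$ pairs consisting of a copy and one of its blocks. Attach to each pair an independent sequence of $Q$ standard Gaussian vectors. If a phase of that copy begins with that block, the phase draws its samples using this sequence, in order. Otherwise the sequence is unused.

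The sequence is independent of the state $(\theta,S)$ of the copy at the start of the block. Given that state, it therefore defines $Q$ independent samples from the law of $\vv(\theta+S\zeta)$. Apply Lemma~\ref{lem:hull}, with failure probability $\beta/Q^2$, to every prefix of every such sequence. With probability at least $1-\beta$ all these bounds hold. We fix a run for which they do.

Consider phase $j$ of some copy. Let $\vv_1,\vv_2,\dots$ be its samples, and let $\mu_j$ be the law of $\vv(\xi_j)$, from which they were drawn. Let $B$ be the $(m+1)$-th block of the phase. If $m\ge1$, then $\vv_1,\dots,\vv_m\in\mP_i$ for all $i\in B$. By Observation~\ref{obs} and $\|\vr_B\|\le H$,
\[
\E_{\w\sim\mu_j}[\psi_B(\w)_+]\le\E_{\w\sim\mu_j}\Big(\vr_B^\top\w-\max_{l\le m}\vr_B^\top\vv_l\Big)_+\le\frac{CRH\sqrt n\,\Lambda}{m}.
\]
Here $\vr_B$ may depend on the samples, since Lemma~\ref{lem:hull} is uniform in $\rho$. If $m=0$, the left side is at most $2RH$. The function $\psi_j$ is the sum of $\psi_B$ over the at most $Q$ blocks of the phase, so
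\begin{equation}\label{eq:phase}
\E_\zeta\big[\psi_j(\vv(\xi_j))_+\big]\le CRH\sqrt n\,\Lambda^2.
\end{equation}

Now take $\E_\zeta$ in \eqref{eq:btl}, and split the $j$-th summand according to whether $\lambda_j\in[0,2]$. By Item 2 of Lemma~\ref{lem:sampler}, the part with $\lambda_j\in[0,2]$ is at most $8$ times the left side of \eqref{eq:phase}. On the other part, $s=\vd_j^\top\zeta$ satisfies $|s|>L$ and $|\lambda_j|\le2|s|/L$. Hence
\[
\E_\zeta\big[|\lambda_j|\,\mathbf 1\{\lambda_j\notin[0,2]\}\big]\le\frac4L\varphi(L)\le\exp(-L^2/2)=\frac1{16N}.
\]
By Observation~\ref{obs}, $\sum_j\max_{\mK}|\psi_j|\le2RHN$, so these parts contribute at most $RH/8$ in total. Altogether,
\[
\Gamma(A)\le4LHR\sqrt n+CJRH\sqrt n\,\Lambda^2+RH/8.
\]
Since $N\le Q$, we have $L^2\le C\Lambda$, and Item 1 of Lemma~\ref{lem:sampler} gives $J\le Cn\Lambda^2$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
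There are at most $DN_0\le Q$ calls. There is at most one per step, and so at most $p$ per round.

Any interval of steps consists of a range of whole blocks and at most two pieces of fewer than $DK$ steps. Each piece has deficit at most $2RH$. The range is a disjoint union of its maximal dyadic subintervals. There are at most two of each length, and hence at most $2D$. By subadditivity and \eqref{eq:sizes}, on the event of Lemma~\ref{lem:copy} every interval of steps has deficit at most
\[
4RH+2D\cdot CRHn^{3/2}\Lambda^4\le C\,GR\,\frac{n^{3/2}T}{Q}\Lambda^6.
\]
Item 1 of Lemma~\ref{lem:ogd} completes the proof.
\end{proof}

\subsection{Standard regret with polylogarithmically many calls}
For the standard regret a single sampler suffices. It has only $\tilde O(n)$ phases, so we can afford a large sample at the start of each phase and no calls at other times.

The query rule is as follows. Take $p=n$ and run one copy of Algorithm~\ref{alg:sampler}, treating each step as a block, so that $N=nT$ and $H=G/n$. Let $J_0$ be as in Lemma~\ref{lem:sampler}. At the first step of each phase draw $m$ samples, where $m$ is the sample size of Lemma~\ref{lem:net} for $\epsilon=1/(32J_0)$ and failure probability $\beta/J_0$.

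\begin{theorem}\label{thm:static}
Let $\beta\in(0,1/2]$. With this query rule, Algorithm~\ref{alg:ogd} makes at most $Cn^3\ln^5(2nT/\beta)$ calls to the LOO overall. For $\eta_t=2R/(G\sqrt T)$, with probability at least $1-\beta$,
\[
\mathrm{Regret}([T])\le2GR\sqrt T+17GR\sqrt{\ln(16T)}.
\]
For $\alpha$-strongly convex losses and $\eta_t=1/(\alpha t)$, with probability at least $1-\beta$,
\[
\mathrm{Regret}([T])\le\frac{G^2}{2\alpha}(1+\ln T)+17GR\sqrt{\ln(16T)}.
\]
\end{theorem}

\begin{proof}
Put $\Lambda'=\ln(2nT/\beta)$. Then $J_0\le Cn\Lambda'^2$ and $m\le CJ_0n\Lambda'$, so the number of calls is at most $J_0m\le Cn^3\Lambda'^5$.

Apply Lemma~\ref{lem:net} at the start of each phase, conditionally on the past. With probability at least $1-\beta$ its conclusion holds in all phases, and we fix such a run. The samples of phase $j$ lie in $\mP_i$ for every $i\in A_j$. By Observation~\ref{obs}, the affine function $\psi_j$ is nonpositive at all of them. So $\{\psi_j>0\}$ is either empty or an open halfspace that misses the samples, and
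\[
\Pr\nolimits_\zeta\big[\psi_j(\vv(\xi_j))>0\big]\le\epsilon.
\]
Let $\vb$ be as in \eqref{eq:btl}, and consider four events for $\zeta\sim\mathcal N(\vz,I_n)$:
\begin{itemize}
\item $\vb^\top\zeta<0$, which has probability at most $1/2$;
\item $\|\zeta\|>3\sqrt n$, which has probability at most $1/9$ by Markov's inequality;
\item $\lambda_j\notin[0,2]$ for some $j$, which has probability at most $2N\exp(-L^2/2)=1/8$;
\item $\lambda_j\in[0,2]$ and $\psi_j(\vv(\xi_{j+1}))>0$ for some $j$, which has probability at most $4J\epsilon\le1/8$ by Item 2 of Lemma~\ref{lem:sampler}.
\end{itemize}
These probabilities sum to less than $1$, so some $\zeta$ avoids all four events. For this $\zeta$ the sum in \eqref{eq:btl} is nonpositive, and therefore
\[
\Gamma([nT])\le12LHR\sqrt n=12GR\sqrt{2\ln(16nT)/n}\le17GR\sqrt{\ln(16T)}.
\]
Both bounds now follow from Lemma~\ref{lem:ogd}.
\end{proof}

\section{Optimality of the Adaptive Regret Bound}

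\subsection{A lower bound via repeated hard instances}
Aggarwal's instance \cite{Aggarwal26} is the product of a cube and a simplex. In dimension $n$ it forces average regret about $n^{-1/2}$ on any learner that makes fewer than about $n^2$ calls. The adaptive regret allows a different comparator on each interval, so the instance can be replayed about $Q/n^2$ times on the same set. We give the full argument, since answers from earlier repetitions remain available to the learner.

\begin{theorem}\label{thm:lower}
Let $k=\lceil8\ln(4Q)\rceil$ and suppose $n\ge k+4$. Then
\[
\mR(n,T,Q)\ge c\,GR\Big(\sqrt T+T\min\Big\{Q^{-1/4},\ \frac{(n/k)^{3/2}}{Q}\Big\}\Big).
\]
This holds even for loss sequences that are fixed in advance.
\end{theorem}

We first recall why an admissible learner cannot leave the hull of its answers.

\begin{lemma}[see \cite{Aggarwal26,Sinha26}]\label{lem:feasible}
Let $\mK$ be a polytope whose LOO returns vertices, and fix a loss sequence. Almost surely, every play of an admissible learner lies in the convex hull of $\vz$ and the answers received before that play.
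\end{lemma}

\begin{proof}
For a set $U$ of vertices let $\mK_U=\conv(U\cup\{\vz\})$. Since $\mK_U\subseteq\mK$, it has a LOO that agrees with that of $\mK$ whenever the latter returns a point of $U$. Run the learner on $\mK$ and on $\mK_U$ with the same randomness and losses. If the answers preceding $\x_t$ in the first run form the set $U$, then the two runs agree up to and including $\x_t$. Almost surely on this event, $\x_t\in\mK_U$. There are finitely many pairs $(U,t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound $\mR\ge cGR\sqrt T$ is classical and holds in every dimension (take linear losses with random signs on a segment). Let
\[
M=\min\big\{\lfloor n/(k+4)\rfloor,\lfloor\sqrt Q\rfloor\big\}\ge1,\qquad E=\lceil4Q/M^2\rceil\le5Q/M^2.
\]
It suffices to prove $\mR\ge cGR\,TM^{3/2}/Q$. If $T<EM$, then $(TM^{3/2}/Q)^2\le5TM^2/Q\le5T$, and the classical bound is enough. So assume $T\ge EM$ and, by scaling, $G=R=\sqrt2$.

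Use $M(k+4)\le n$ of the coordinates, and write $\x=(\x^{(1)},\dots,\x^{(M)},\w)$ with $\x^{(j)}\in\reals^k$ and $\w\in\reals^{4M}$. With $\mathbf e_l$ the standard basis vectors, let
\[
\mK=\Big[-\frac1{\sqrt{kM}},\frac1{\sqrt{kM}}\Big]^{kM}\times\conv\Big\{\mathbf e_l-\frac{\mathbf 1}{4M}:l\in[4M]\Big\},
\]
with a LOO that returns vertices. Then $\vz\in\mK\subseteq\sqrt2\,\ball$.

Divide time into $E$ epochs of $M$ stages each. Every stage has $\lfloor T/(EM)\rfloor\ge T/(2EM)$ rounds, and leftover rounds have zero loss. For each stage draw an independent uniform $\sigma\in\{\pm1\}^k$. If the stage is the $j$-th of its epoch, the loss in all its rounds is
\[
f(\x)=\Big(\frac1{\sqrt M}-\frac{\sigma^\top\x^{(j)}}{\sqrt k}\Big)+\|\w\|.
\]
This function is convex and $\sqrt2$-Lipschitz, and both its terms are nonnegative on $\mK$. The losses of one epoch all vanish at a common point of $\mK$, given by $\w=\vz$ and $\x^{(j)}=\sigma/\sqrt{kM}$ with the signs of stage $j$. Hence $\mathrm{AR}_T\ge E^{-1}\sum_tf_t(\x_t)$.

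Assign each oracle call to the stage of the next play. Call a stage \emph{hard} if
\begin{itemize}
\item[(a)] at most $M$ calls are assigned to it, and
\item[(b)] the first term of its loss is at least $1/(2\sqrt M)$ at every answer from earlier stages, in any epoch.
\end{itemize}
Condition (a) fails for at most $Q/M\le EM/4$ stages. The at most $Q$ earlier answers are independent of $\sigma$. By Hoeffding's inequality, (b) therefore fails with probability at most $Q\exp(-k/8)\le1/4$. So the expected number of hard stages is at least $EM/2$.

Consider a play $\x_t$ in a hard stage. By Lemma~\ref{lem:feasible}, it is a convex combination of $\vz$, answers from earlier stages, and answers from this stage. Let $\lambda$ be the total weight of the last group. By (b), the first term of $f(\x_t)$ is at least $(1-\lambda)/(2\sqrt M)$. By (a), some set $U\subseteq[4M]$ of size $M$ contains the simplex index of every answer from this stage. The simplex part of $\x_t$ then satisfies $\sum_{l\in U}w_l\ge\lambda-1/4$. By the Cauchy-Schwarz inequality,
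\[
f(\x_t)\ge\frac{(1-\lambda)/2+(\lambda-1/4)_+}{\sqrt M}\ge\frac3{8\sqrt M}.
\]
Taking expectations over the signs and the learner's randomness,
\[
\E[\mathrm{AR}_T]\ge\frac1E\cdot\frac{EM}2\cdot\frac T{2EM}\cdot\frac3{8\sqrt M}\ge\frac{3\,TM^{3/2}}{160\,Q}.
\]
Some fixed choice of signs attains at least this value.
\end{proof}

\subsection{The minimax adaptive regret}

\begin{corollary}\label{cor}
If $n\ge\lceil8\ln(4Q)\rceil+4$, then, up to factors polylogarithmic in $Q$,
\[
\mR(n,T,Q)=\tilde\Theta\Big(GR\Big(\sqrt T+T\min\big\{Q^{-1/4},\,n^{3/2}/Q\big\}\Big)\Big).
\]
For every $n\ge1$,
\[
\mR(n,T,T)=\tilde\Theta\big(GR\big(\sqrt T+\min\{n^{3/2},T^{3/4}\}\big)\big).
\]
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}. When $Q=T$ and its condition on $n$ fails, we have $n^{3/2}=O(\sqrt T)$ and the classical bound suffices.

Since $\mathrm{AR}_T\le2GRT$ always holds, Theorem~\ref{thm:main} with $\beta=1/(2Q)$ gives the upper bound with the term $n^{3/2}/Q$.

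For the term $Q^{-1/4}$ we use \cite[Theorem 3]{GK22}. For $N$ rounds of $H'$-Lipschitz convex losses, it provides a deterministic algorithm that plays feasible points, makes at most $N$ calls, and has adaptive regret $O(H'RN^{3/4})$. We use that algorithm as the query rule in Algorithm~\ref{alg:ogd}. With $p,K$ from \eqref{eq:params}, form $N=\lfloor pT/K\rfloor\le Q$ blocks of $K$ steps. At the start of each block $B$, add the algorithm's current play to $V$. At its end, feed the algorithm the loss $\x\mapsto-\vr_B^\top\x$, whose Lipschitz constant is at most $H'=KG/p\le2GT/Q$.

By Observation~\ref{obs}, the deficit of a range of blocks is at most that algorithm's regret on the range, and an incomplete block contributes at most $2RH'$. Every interval of steps thus has deficit $O(GRT/Q^{1/4})$, and Lemma~\ref{lem:ogd} gives the bound.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:ogd}}\label{app:ogd}
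\begin{proof}
The set $V$ only grows, so $\z_i\in\mP_i\subseteq\mK$ for all $i$. Let $i$ be a step of round $t$. Since $\z_{i+1}$ is the projection of $\y_i$ onto a convex set containing $\z_i$, both $\|\y_i-\z_{i+1}\|$ and $\|\z_{i+1}-\z_i\|$ are at most $\|\y_i-\z_i\|\le\eta_tG/p$. In particular $\|\vr_i\|\le G/p$.

Fix $\vu\in\mK$. By optimality of the projection, $\z_{i+1}$ maximizes $\vr_i^\top\x$ over $\mP_i$. So $\psi_{\{i\}}(\vu)=\vr_i^\top(\vu-\z_{i+1})$. Expanding $\|\y_i-\vu\|^2$ once with $\y_i=\z_{i+1}+\eta_t\vr_i$ and once with $\y_i=\z_i-\eta_t\g_t/p$ gives
\[
\|\z_{i+1}-\vu\|^2-2\eta_t\psi_{\{i\}}(\vu)\le\|\y_i-\vu\|^2\le\|\z_i-\vu\|^2-\frac{2\eta_t}{p}\g_t^\top(\z_i-\vu)+\frac{\eta_t^2G^2}{p^2}.
\]
If $l$ steps of the round precede step $i$, then $\|\x_t-\z_i\|\le l\eta_tG/p$. Therefore
\[
\frac1p\g_t^\top(\x_t-\vu)\le\frac{\|\z_i-\vu\|^2-\|\z_{i+1}-\vu\|^2}{2\eta_t}+\frac{(2l+1)\eta_tG^2}{2p^2}+\psi_{\{i\}}(\vu).
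\]
Sum over $l=0,\dots,p-1$, and put $\x_{T+1}=\z_{pT+1}$. This yields
\[
\g_t^\top(\x_t-\vu)\le\frac{\|\x_t-\vu\|^2-\|\x_{t+1}-\vu\|^2}{2\eta_t}+\frac{\eta_tG^2}2+\psi_{\{(t-1)p+1,\dots,tp\}}(\vu).
\]

For Item 1, sum over $t\in[s,e]$ and use convexity. With $\eta=2R/(G\sqrt T)$, the first two terms contribute at most $2R^2/\eta+\eta G^2T/2=2GR\sqrt T$.

For Item 2, use $f_t(\x_t)-f_t(\vu)\le\g_t^\top(\x_t-\vu)-\frac\alpha2\|\x_t-\vu\|^2$. The distance terms become $\frac\alpha2\big((t-1)\|\x_t-\vu\|^2-t\|\x_{t+1}-\vu\|^2\big)$, and their sum over $t\in[T]$ is nonpositive. Finally, $\sum_t\eta_t\le(1+\ln T)/\alpha$.
\end{proof}

\section{Proof of Lemma~\ref{lem:hull}}\label{app:hull}
\begin{proof}
By scaling we may take $R=1$ and $\rho\in\ball$. Put $X_\rho(\w)=\rho^\top\w-\max_{l\le m}\rho^\top\vv_l$, which is at most $2$ on $\ball$. Fix a margin $\gamma\in[1/(2m),1]$ and let $\kappa=\min\{n,\gamma^{-2}\}$.

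\emph{Covering.} Let $W$ be a multiset of $2m$ points of $\ball$. We claim that there is a set $F_W$ of at most $(4m+1)^\kappa$ vectors such that every $\rho\in\ball$ has some $\rho'\in F_W$ with $|(\rho-\rho')^\top\w|\le\gamma$ for all $\w\in W$. If $\kappa=n$, take a $\gamma$-net of $\ball$ of size at most $(1+2/\gamma)^n$. Otherwise, start from $\rho'=\vz$, and while some $\w\in W\cup(-W)$ has $(\rho-\rho')^\top\w>\gamma$, add $\gamma\w$ to $\rho'$. Each addition lowers $\|\rho-\rho'\|^2$ by more than $\gamma^2$, so there are at most $\gamma^{-2}$ additions. The number of possible outcomes is thus at most $(4m+1)^{\gamma^{-2}}$.

\emph{Double sampling.} For a positive integer $q$, let $\mathcal E$ be the event that some $\rho\in\ball$ has $\mu(X_\rho>2\gamma)>q/m$. This event is empty if $q\ge m$, so suppose $q<m$. Draw $m$ new samples, and let $W$ consist of all $2m$ points.

Condition on original samples for which $\mathcal E$ holds, and fix a witness $\rho$. The binomial distribution with parameters $(m,q/m)$ has median $q$. So with probability at least $1/2$, at least $q$ new samples have $X_\rho>2\gamma$. For the corresponding $\rho'\in F_W$, these samples have a strictly larger inner product with $\rho'$ than every original sample. The top $q$ points of $W$ in the direction $\rho'$ are then all new, however ties are broken.

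Given $W$, its split into original and new samples is uniformly random, so any fixed $q$ of its points are all new with probability at most $2^{-q}$. Hence
\[
\Pr[\mathcal E]\le2(4m+1)^\kappa\,2^{-q}.
\]
This is at most $\beta/m$ for some $q\le C\kappa\ln(2m/\beta)$.

\emph{Summing over margins.} Apply this bound with $\gamma_j=2^{-j}$ for $1\le j\le j_0=\lceil\log_2m\rceil$. There are at most $m$ such margins. With probability at least $1-\beta$, for all $\rho\in\ball$,
\begin{align*}
\E_{\w\sim\mu}[X_\rho(\w)_+]=\int_0^2\mu(X_\rho>s)\,ds
&\le\frac2m+\sum_{j=1}^{j_0}2\gamma_j\,\mu(X_\rho>2\gamma_j)\\
&\le\frac2m+\frac{C\ln(2m/\beta)}m\sum_{j\ge1}\min\{2^{-j}n,\,2^j\}.
\end{align*}
The last sum splits at $2^j=\sqrt n$ into two geometric series and is at most $4\sqrt n$.
\end{proof}

\end{document}
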